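# Differentially Private Minibatches without Noise Addition: How Little Reweighting Is Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with secure aggregation, a user who sends a randomly weighted sum of gradients is partly hidden by the weights of the other users. Zhang, Psounis and Avestimehr showed that Gaussian weights give differential privacy without added noise when the gradient covariance is non-degenerate, whereas the 0/1 weights of a minibatch do not. Gaussian weights, however, require every gradient in every round. We ask how close to a minibatch a private sampler can be.

Consider all samplers that use each record with probability at most $q$ and whose weights have at most $1+\tau^2$ times the second moment of minibatch weights. Let $\lambda$ be the least eigenvalue of the expected second-moment matrix of the pooled batch, in units of the squared clipping norm. For large $\lambda$, we prove that the best achievable worst-case (approximate) Rényi privacy loss of order two is

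$$
(4+o(1))\,q^2\left(\frac1{(1-q+\tau^2)\lambda}+8\pi^2e^{-4\pi^2\tau^2\lambda}\right).
$$

The first term is the loss under Gaussian noise of equal covariance. Hence a relative variance overhead of $(1+o(1))\log\lambda/(4\pi^2\lambda)$ is necessary and sufficient for Gaussian-level privacy at the cost of a minibatch. An optimal sampler draws an ordinary minibatch and perturbs a vanishing fraction of its weights.

## 1 Introduction

In federated learning (FL), secure aggregation (SA) lets the server see the sum of the users' updates and nothing else [2]. Each update is random because its owner samples the local data. This suggests using the sampling itself as the noise that differential privacy (DP) requires.

Zhang, Psounis and Avestimehr [1] formalized this idea for updates that are randomly weighted sums of per-record gradients, and examined two laws for the weights. Minibatch weights are cheap, but the aggregate takes finitely many values and DP fails. Gaussian weights give DP under an eigenvalue condition, but none of them is zero, so each round costs a full pass over the data.

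We study the laws between these two:

1. *Can a sampler have the cost and nearly the variance of a minibatch, and still be as private as Gaussian noise?*
2. *What is the best privacy achievable with a given excess variance?*

**Contributions.** We determine this trade-off, including its leading constants.

We first prove two necessary conditions that apply to every sampler. The eigenvalue $\lambda$ must be at least logarithmic in the dimension (Theorem 1). In addition, an explicit attack on the fractional parts of the aggregate succeeds unless the weights are sufficiently far from integers (Theorem 2).

We then give a sampler, the jittered minibatch, and bound its Rényi privacy loss non-asymptotically (Theorem 3). The bound matches the attack (Theorem 4).

The resulting threshold for the excess variance depends only on $\lambda$ to leading order. At the threshold, the aggregate can be almost perfectly distinguishable from a Gaussian vector while hiding a record about as well as one (Remark 3). Our proof therefore bounds the score of the aggregate directly and uses no normal approximation.

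## 2 Preliminaries

Logarithms are natural. The letters $K$ and $c$ denote positive absolute constants, which may change between occurrences. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm.

### 2.1 Federated learning with sampling weights

User $i$ has $D$ records, whose gradients at the current model are $g_{ij}\in\mathbb R^d$. The user draws weights $w_{ij}$ with mean $q=B/D$ and submits $B^{-1}\sum_jw_{ij}g_{ij}$, where $B$ is the nominal batch size. Up to a public factor, SA reveals

$$
O=\sum_{i,j}w_{ij}g_{ij}.
$$

As in [1], "without noise addition" means that the weights are the only randomness. A minibatch has $w_{ij}\in\{0,1\}$. Gaussian sampling [1, 3] has $w_{ij}\sim\mathcal N(q,q)$.

### 2.2 Differential privacy

The Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. We use its approximate version [5, 6]:

$$
D_\alpha^\delta(P\|Q)=\inf\big\{D_\alpha(P_1\|Q_1):\ P=(1-\delta)P_1+\delta P_2,\ \ Q=(1-\delta)Q_1+\delta Q_2\big\}.
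$$

The infimum is over probability laws. Suppose that each round has $D_\alpha^\delta\le\epsilon$ in both directions, whichever model is broadcast. By composition and conversion [4–6], $T$ rounds then satisfy

$$
\Big(T\epsilon+\frac{\log(1/\delta')}{\alpha-1},\ T\delta+\delta'\Big)\text{-DP}\qquad\text{for every }\delta'\in(0,1).
$$

### 2.3 Threat model

**Server.** The server follows the protocol and observes $O$. It may know every record except one, the *target*. It knows the laws of the weights but not their values.

**Users.** Users follow the protocol and draw fresh weights in each round.

**Privacy goal.** The server should not be able to tell whether the target has gradient $g$ or $g'$.

### 2.4 Three inequalities

**Brascamp–Lieb inequality** [7]. Let $Z$ be an isotropic centered Gaussian vector. Let $u_j$ be unit vectors and $c_j>0$, with $\sum_jc_ju_ju_j^\top\preceq I$. If $\psi_j$ is a bounded function of $\langle u_j,Z\rangle$, then

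$$
\log\mathbb E\,e^{\sum_jc_j\psi_j}\le\sum_jc_j\log\mathbb E\,e^{\psi_j}. \tag{1}
$$

The usual statement assumes $\sum_jc_ju_ju_j^\top=I$. This form follows by adding terms with $\psi_j=0$.

**Rosenthal inequality** [8]. For independent centered variables $\xi_j$ and $p\ge2$,

$$
\Big\|\sum_j\xi_j\Big\|_p\le K\sqrt p\,\Big(\sum_j\mathbb E\xi_j^2\Big)^{1/2}+Kp\Big(\sum_j\mathbb E|\xi_j|^p\Big)^{1/p}. \tag{2}
$$

**Matrix Chernoff inequality** [9]. Consider independent positive semidefinite $d\times d$ matrices of norm at most one whose sum has mean $\mu I$. For $0<\gamma<1$, all eigenvalues of the sum lie in $[(1-\gamma)\mu,(1+\gamma)\mu]$, except with probability at most $2de^{-\gamma^2\mu/3}$.

## 3 Problem Statement

### 3.1 Samplers close to a minibatch

We constrain how often a gradient is computed and how much its weight fluctuates. Throughout, $0<q\le1/2$ and $0\le\tau\le1$.

**Definition 1.** A *$(q,\tau)$-sampler* draws the users' weight vectors independently, from laws that do not depend on the data, so that every weight $w$ satisfies

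$$
\mathbb Ew=q,\qquad \Pr[w\ne0]\le q,\qquad \mathbb Ew^2\le q(1+\tau^2).
$$

Different users may use different laws, and one user's weights may be dependent.

Expanding the square gives

$$
\mathbb E\big(w-\mathbf 1\{w\ne0\}\big)^2=\mathbb Ew^2-2q+\Pr[w\ne0]\le q\tau^2. \tag{3}
$$

Thus $\tau$ measures the distance from a minibatch, and $\tau=0$ forces 0/1 weights.

### 3.2 What a positive result needs

When $\tau=0$, the aggregate has finite support. A generic change of the target's gradient moves it off that support whenever the target is sampled. This is the obstruction identified in [1].

An immediate repair is to give the sampled records Gaussian weights of variance $\tau^2$ and to condition on the batch. That analysis uses only the variance of the perturbations, a fraction $\tau^2/(1-q+\tau^2)$ of the total. To let $\tau$ tend to zero, we must also use the discrete randomness in the choice of the batch.

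## 4 Theoretical Results

### 4.1 Basic assumption on the gradients

Let $g_1,\dots,g_n$ be the gradients of all records except the target, and put $H=q\sum_jg_jg_j^\top$.

**Assumption 1.** Every $x\in\{g_1,\dots,g_n,g,g'\}$ lies in the range of $H$ and satisfies $x^\top H^+x\le1/\lambda$, where $H^+$ is the pseudoinverse.

**Remark 1: Applicability of Assumption 1.** If gradients are clipped to norm $C$, it suffices that $H\succeq\lambda C^2I$. In particular, the non-singularity assumption of [1] gives $\lambda=B\sum_i\lambda_{i,\min}/C^2-q$ whenever this is positive. Here $\lambda_{i,\min}$ is the least eigenvalue of user $i$'s gradient second-moment matrix. The pseudoinverse also covers the common-subspace setting of [1]. No individual user needs to have full rank.

We write

$$
V=(1-q+\tau^2)\lambda.
$$

### 4.2 Necessary conditions for a DP guarantee

Both lower bounds use the same data. Suppose that $M=\lambda/q$ is an integer. For each $k\le d$, let $M$ users hold one record each with gradient $e_k$. One further user holds the target, and all remaining gradients are zero. Linear losses produce these gradients at every model.

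Here $H=\lambda I$, so Assumption 1 holds whenever $\|g\|,\|g'\|\le1$. The aggregate is $Y+w_0g$, where $w_0$ is the target's weight and each $Y_k$ is a sum of $M$ independent weights. The variables $w_0,Y_1,\dots,Y_d$ are independent.

**Theorem 1 (The batch must be large enough).** *If a $(q,\tau)$-sampler is $(\epsilon,\delta)$-DP on these data for all $\|g\|,\|g'\|\le1$, with $\epsilon<\infty$, then*

$$
\delta\ge\frac q2\,\Pr\big[\mathrm{Bin}\big(d,(1-q)^M\big)\ge2\big].
$$

*Proof.* For a unit vector $v$ with no zero coordinate, let $E_v$ be the event that $O_k/v_k=O_l/v_l\ne0$ for some $k\ne l$. When the target's gradient is zero, Fubini's theorem gives $\Pr[E_v]=0$ for almost every $v$. Fix such a $v$.

When the gradient is $v$, the event occurs whenever $w_0\ne0$ and at least two coordinates of $Y$ vanish. Each coordinate vanishes with probability at least $(1-q)^M$. By Cauchy–Schwarz, $\Pr[w_0\ne0]\ge q/(1+\tau^2)\ge q/2$. ∎

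Since $(1-q)^M\ge4^{-\lambda}$, we have $\delta\ge\frac q2 16^{-\lambda}$ for $d\ge2$. If $d\to\infty$ and $\lambda\le\frac12\log d$, then $\delta\ge(\frac12-o(1))q$.

The second condition concerns the size of the perturbations. Put

$$
\eta=\begin{cases}(1-2\pi^2q\tau^2)^{2M},&\tau\le1/9,\\0,&\tau>1/9,\end{cases}
\qquad I_0=8\pi^2\eta,\qquad J_0=\frac1V+I_0.
$$

**Theorem 2 (An attack on every sampler).** *Take $g=-g'=d^{-1/2}(1,\dots,1)$. For every $(q,\tau)$-sampler there is a statistic $F(O)$ such that*

$$
\mathbb E_gF-\mathbb E_{g'}F\ge2qJ_0\big(1-4\pi/\sqrt d\big),
$$

*and, under either hypothesis,*

$$
\operatorname{Var}F\le J_0+(\sqrt\eta+12\tau)I_0+J_0^2.
$$

*Proof.* Suppose first that $\tau\le1/9$, and let $\chi_k(\omega)=\mathbb Ee^{i\omega Y_k}$. For $\omega\in\{2\pi,4\pi\}$, subtracting $\mathbf 1\{w\ne0\}$ from a weight $w$ does not change $e^{i\omega w}$. Hence (3) gives

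$$
|\mathbb Ee^{i\omega w}|\ge1-\tfrac12\omega^2q\tau^2\ge\tfrac12,
\qquad
\big|\mathbb E(w-q)e^{i\omega w}\big|\le\sqrt2\,q\omega\tau. \tag{4}
$$

For the second bound, replace $e^{i\omega w}$ by $e^{i\omega w}-1$ and use Cauchy–Schwarz with $\operatorname{Var}w\le2q$. The first bound shows that $|\chi_k(2\pi)|\ge\sqrt\eta$.

Set $\omega_k=2\pi$ if $|\chi_k(4\pi)|\le\sqrt\eta$, and $\omega_k=4\pi$ otherwise. In both cases $\chi_k(\omega_k)=m_ke^{i\phi_k}$ with $m_k\ge\sqrt\eta$. Define

$$
F_k(y)=\frac yV+\frac{I_0}{\omega_km_k}\sin(\omega_ky-\phi_k),
\qquad F(O)=\frac1{\sqrt d}\sum_kF_k(O_k).
$$

For every real $t$,

$$
\mathbb EF_k(Y_k+t)=\frac{\lambda+t}V+\frac{I_0}{\omega_k}\sin(\omega_kt). \tag{5}
$$

Substitute $t=\pm w_0/\sqrt d$. The bound on the means follows from $|\sin x-x|\le x^2/2$ and $\mathbb Ew_0^2\le2q$.

Next we bound $\operatorname{Var}F_k(Y_k+t)$ uniformly in $t$. The linear term contributes at most $1/V$, because $\operatorname{Var}Y_k\le V$.

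If $\omega_k=2\pi$, the squared coefficient of the sine is at most $2I_0$, and the sine has second moment at most $(1+\sqrt\eta)/2$. If $\omega_k=4\pi$, the squared coefficient is at most $I_0/2$. In either case the sine term contributes at most $(1+\sqrt\eta)I_0$.

For the cross term, expand $Y_k-\lambda$ into its $M$ summands. By independence and (4),

$$
\big|\mathbb E(Y_k-\lambda)e^{i\omega_kY_k}\big|\le M\cdot\sqrt2\,q\omega_k\tau\cdot2m_k.
$$

The cross term is therefore at most $4\sqrt2\,\tau I_0\lambda/V\le12\tau I_0$.

The coordinates are independent given $w_0$, so the sum of these three bounds also bounds $\operatorname{Var}(F\mid w_0)$. By (5), $\mathbb E[F\mid w_0]$ is $J_0$-Lipschitz in $w_0$. Its variance is thus at most $2qJ_0^2\le J_0^2$.

For $\tau>1/9$, the same argument applies with $F_k(y)=y/V$. ∎

### 4.3 Bernoulli sums with a small Gaussian part

In the sampler of Section 5, the perturbed weights supply a small Gaussian vector and the other weights supply a much larger Bernoulli sum. We now show that the former makes the variance of the latter usable. For $s\ge1/2$, define

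$$
\iota(s)=8\pi^2e^{-4\pi^2s^2}\big(1+3e^{-2\pi^2s^2}\big).
$$

The functions $s^2\iota(s)$ and $s^3\iota(s)$ decrease on this range, and $\iota(1/2)<0.005$.

**Lemma 1 (A one-dimensional identity).** *Let $s\ge1/2$, and let $\zeta\sim\mathcal N(0,s^2)$ have density $\varphi$. There are functions $k$ and $r$ such that:*

- *(a) $k(z+1)\varphi(z+1)=k(-z)\varphi(z)$ and $k(z)-k(-z)=z/s^2-r(z)$;*
- *(b) $\mathbb Er(\zeta)=0$, $\ \mathbb Er(\zeta)^2\le\iota(s)$, $\ \mathbb E\zeta r(\zeta)\le s^2\iota(s)$, and $\sup r^2\le3\iota(s)$;*
- *(c) $\|k(\zeta)\|_2\le1+0.81/s$, and $\|k(\zeta)\|_p\le K\sqrt p$ for $p\ge2$.*

*Proof.* Let $\vartheta(z)=\sum_{l\in\mathbb Z}\varphi(z+l)$ and $r=-\vartheta'/\vartheta$. The function $\psi(z)=(z/s^2-r(z))\varphi(z)$ is odd, and $\sum_{l\in\mathbb Z}\psi(z+l)=0$. Put

$$
\Psi(z)=\sum_{l\ge0}\psi(z+l),\qquad k=\Psi/\varphi.
$$

Then $\Psi(z+1)=-\sum_{l\le0}\psi(z+l)=\Psi(-z)$ and $\Psi(z)-\Psi(z+1)=\psi(z)$. This proves (a).

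Write $x=e^{-2\pi^2s^2}<0.0072$. Poisson summation gives

$$
\vartheta(z)=1+2\sum_{l\ge1}x^{l^2}\cos(2\pi lz).
$$

Thus $\vartheta\ge1-2.01x$ and $|r|\le13x$. By Parseval's identity,

$$
\mathbb Er(\zeta)^2=\int_0^1\frac{\vartheta'^2}{\vartheta}\le\frac{8\pi^2\sum_{l\ge1}l^2x^{2l^2}}{1-2.01x}\le\iota(s).
$$

Also, $r$ is odd and $\mathbb E\zeta r(\zeta)=-s^2\int_0^1\vartheta'r=s^2\mathbb Er(\zeta)^2$. This proves (b).

For $y\ge0$, the inequality $\sinh t\ge t$ gives

$$
y\varphi(y)/s^2\le e^{1/(8s^2)}\big(\varphi(y-\tfrac12)-\varphi(y+\tfrac12)\big).
$$

Let $z\ge0$ and sum over $y=z+1,z+2,\dots$. The right side telescopes to $e^{-z/(2s^2)}\varphi(z)\le\varphi(z)$. Moreover,

$$
\sum_{l\ge1}\frac{\varphi(z+l)}{\varphi(z)}\le\sum_{l\ge1}e^{-l^2/(2s^2)}\le1.26s.
$$

Hence $|k(-z)|=|\Psi(z+1)|/\varphi(z)\le1+13x\cdot1.26s$. Using (a) and $13x(1+1.26s)\le0.1/s$, we obtain, for all real $z$,

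$$
|k(z)|\le1+\max(z,0)/s^2+0.1/s.
$$

Part (c) follows. ∎

In the next two lemmas,

$$
Y=\sum_jb_jg_j+Z,
$$

where $\|g_j\|\le1$, the $b_j$ are independent Bernoulli($\beta$) variables, and $Z\sim\mathcal N(0,\sigma^2I)$ is independent of them, with $\sigma\ge1/2$. We assume that the covariance $\Gamma$ of $Y$ satisfies $(1-\gamma)VI\preceq\Gamma\preceq VI$ for some $\gamma\in(0,1)$, and set

$$
J=\frac1{1-\gamma}\left(\frac{(1+1/\sigma)^2}V+\iota(\sigma)\right). \tag{6}
$$

Let $f$ be the density of $Y$, and let $\rho_v=-\partial_v\log f$ be its score in direction $v$.

**Lemma 2 (A dimension-free score bound).** *For all $v$ and all $p\ge2$,*

$$
\mathbb E\rho_v(Y)^2\le J\|v\|^2,\qquad \|\rho_v(Y)\|_p\le Kp\sqrt J\,\|v\|.
$$

*Proof.* Take $\|v\|=1$ and discard zero gradients. Differentiating $f$ gives

$$
\rho_v(Y)=\mathbb E\big[\langle v,Z\rangle/\sigma^2\mid Y\big]. \tag{7}
$$

We subtract from $\langle v,Z\rangle/\sigma^2$ a variable whose conditional mean given $Y$ is zero.

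*Step 1: another representation of the score.* Put

$$
\nu=\beta(1-\beta),\qquad y=\Gamma^{-1}v,\qquad a_j=\langle y,g_j\rangle,\qquad \zeta_j=\langle Z,g_j\rangle/\|g_j\|^2.
$$

Then $\zeta_j$ has standard deviation $s_j=\sigma/\|g_j\|\ge\sigma$. Let $k_j,r_j,\varphi_j$ be the functions of Lemma 1 for $s_j$, and define

$$
N_j=\beta(1-b_j)k_j(\zeta_j)-(1-\beta)b_jk_j(-\zeta_j).
$$

Condition on the other Bernoulli variables and on the component of $Z$ orthogonal to $g_j$. A bounded function of $Y$ then has the form $F(b_j+\zeta_j)$. By Lemma 1(a),

$$
\mathbb E\,N_jF(b_j+\zeta_j)=\nu\int\big(k_j(z)F(z)-k_j(-z)F(z+1)\big)\varphi_j(z)\,dz=0.
$$

Therefore $\mathbb E[N_j\mid Y]=0$.

Let $h_j=\beta k_j(\zeta_j)+(1-\beta)k_j(-\zeta_j)$. The second identity in Lemma 1(a) gives

$$
N_j=\nu\big(\langle g_j,Z\rangle/\sigma^2-r_j(\zeta_j)\big)-(b_j-\beta)h_j.
$$

Subtract $\sum_ja_jN_j$ inside (7), and use $v=\sigma^2y+\nu\sum_ja_jg_j$. We obtain $\rho_v(Y)=\mathbb E[S\mid Y]$, where

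$$
S=\langle y,Z\rangle+R+U,\qquad R=\nu\sum_ja_jr_j(\zeta_j),\qquad U=\sum_ja_j(b_j-\beta)h_j.
$$

By Jensen's inequality, moment bounds for $S$ carry over to $\rho_v(Y)$. Put $A=\nu\sum_ja_j^2$ and $V'=(1-\gamma)V$. Then

$$
\sigma^2\|y\|^2+A=v^\top\Gamma^{-1}v\le1/V'\le J,\qquad |a_j|\le1/V'. \tag{8}
$$

*Step 2: the periodic term.* Write $R=\sum_jc_j\psi_j$, with

$$
c_j=\nu\|g_j\|^2/V,\qquad \psi_j=Va_jr_j(\zeta_j)/\|g_j\|^2.
$$

The directions $u_j=g_j/\|g_j\|$ satisfy $\sum_jc_ju_ju_j^\top\preceq\Gamma/V\preceq I$. By (1), for every real $t$,

$$
\log\mathbb Ee^{tR}\le\sum_jc_j\log\mathbb Ee^{t\psi_j}.
$$

Since $s^2\iota(s)$ decreases, $\iota(s_j)/\|g_j\|^2\le\iota(\sigma)$. Comparing second-order terms at $t=0$ gives

$$
\mathbb ER^2\le V\iota(\sigma)A\le J.
$$

Hoeffding's lemma and Lemma 1(b) likewise give $\log\mathbb Ee^{tR}\le3Jt^2/2$. Hence $\|R\|_p\le K\sqrt{pJ}$.

*Step 3: the second moment.* Given $Z$, the summands of $U$ are independent and centered. Thus $U$ is orthogonal to every function of $Z$, and $\mathbb EU^2\le(1+0.81/\sigma)^2A$. Also,

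$$
\mathbb E\langle y,Z\rangle R=\nu\sum_ja_j^2\,\mathbb E\zeta_jr_j(\zeta_j)\le\sigma^2\iota(\sigma)A.
$$

Since $2\sigma^2\iota(\sigma)\le0.38/\sigma$, these estimates and (8) give

$$
\mathbb ES^2\le\sigma^2\|y\|^2+\big((1+1/\sigma)^2+V\iota(\sigma)\big)A\le J.
$$

*Step 4: higher moments.* Suppose that $2\le p\le V'$. Apply (2) to $U$ given $Z$, and then take the $L^p$ norm over $Z$. Using Minkowski's inequality, $\|h_j\|_p\le K\sqrt p$, $\mathbb E|b_j-\beta|^p\le\nu$ and (8), we get

$$
\|U\|_p\le K\sqrt p\,\big(\sqrt p\,V'^{-1/2}+pV'^{-1+1/p}\big)\le KpV'^{-1/2}.
$$

The last step uses $\sqrt p\,V'^{-1/2+1/p}\le p^{1/p}\le2$. The other two terms of $S$ have norm at most $K\sqrt{pJ}$.

If $p>V'$, then (7) directly gives $\|\rho_v(Y)\|_p\le\sqrt p/\sigma\le2p\sqrt J$. ∎

### 4.4 From the score to Rényi divergence

The next lemma keeps the leading constant. It also keeps the gain from the target being sampled only rarely.

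**Lemma 3.** *Let $(X,X')$ be a pair of random vectors independent of $Y$, both of norm at most $L$. For $2\le\alpha\le c/(L\sqrt J)$,*

$$
D_\alpha(Y+X\,\|\,Y+X')\le\big(1+K\alpha L\sqrt J\big)\,\frac{\alpha J}2\,\big(\mathbb E\|X-X'\|\big)^2.
$$

*Proof.* By Lemma 2, there is an absolute constant $c_1>0$ such that $\kappa=c_1/(L\sqrt J)$ satisfies

$$
\mathbb Ee^{2\kappa|\rho_u(Y)|}\le2\qquad\text{for all }\|u\|\le2L.
$$

Take $c=c_1/4$, so that $2\le\alpha\le\kappa/4$.

*Step 1: likelihood ratios.* We use a self-bounding argument in the style of Cruzeiro [10]. Let

$$
\ell_u(z)=\log\frac{f(z-u)}{f(z)}=\int_0^1\rho_u(z-tu)\,dt,
\qquad \Omega=\sup_{\|u\|\le2L}\mathbb Ee^{2\ell_u(Y)}.
$$

Data processing gives $\Omega\le e^{4L^2/\sigma^2}<\infty$. By Jensen's inequality, a translation and Cauchy–Schwarz,

$$
\mathbb Ee^{\kappa|\ell_u(Y)|}\le\int_0^1\mathbb E\big[e^{\kappa|\rho_u(Y)|}e^{\ell_{-tu}(Y)}\big]dt\le\sqrt{2\Omega}.
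$$

As $\kappa\ge2$, this forces $\Omega\le2$. Consequently,

$$
\mathbb Ee^{\kappa|\ell_u(Y)|}\le2\qquad\text{for all }\|u\|\le2L. \tag{9}
$$

*Step 2: the divergence.* Let $P$ and $Q$ be the densities of $Y+X$ and $Y+X'$, and put $W=\max(1,P/Q)^{\alpha-2}/Q$. Taylor's theorem for $t^\alpha$ at $t=1$, together with $\log(1+t)\le t$, gives

$$
D_\alpha(P\|Q)\le\frac\alpha2\int(P-Q)^2W. \tag{10}
$$

With $X_t=X'+t(X-X')$, we have

$$
P(z)-Q(z)=\mathbb E\int_0^1(\rho_{X-X'}f)(z-X_t)\,dt. \tag{11}
$$

Fix $v$ and a point $a$ with $\|a\|\le L$. Let

$$
G=\frac{P(Y+a)}{f(Y)},\qquad G'=\frac{Q(Y+a)}{f(Y)},\qquad \xi=|\log G|+|\log G'|.
$$

Both $G$ and $G'$ are averages of $e^{\ell_u(Y)}$ over vectors with $\|u\|\le2L$. The function $\max(t,1/t)^\kappa$ is convex, so (9) and Cauchy–Schwarz give $\mathbb Ee^{\kappa\xi/2}\le2$. By convexity of the exponential,

$$
\|e^{\alpha\xi}-1\|_2\le\frac{4\alpha}\kappa\,\|e^{\kappa\xi/4}\|_2\le\frac{6\alpha}\kappa.
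$$

Since $f(Y)W(Y+a)\le e^{\alpha\xi}$, Lemma 2 yields

$$
\begin{aligned}
\int(\rho_vf)(z-a)^2\,W(z)\,dz
&\le\mathbb E\rho_v(Y)^2+\|\rho_v(Y)\|_4^2\,\|e^{\alpha\xi}-1\|_2\\
&\le\big(1+K\alpha L\sqrt J\big)J\|v\|^2.
\end{aligned}
$$

Apply Minkowski's inequality in $L^2(W\,dz)$ to (11), and substitute into (10). ∎

## 5 The Jittered Minibatch Algorithm

### 5.1 Algorithm design

The inputs are $q$, $\tau$ and a parameter $\gamma\in(0,1/2]$. Each user does the following.

**Draw a minibatch.** Include each record independently with probability $q$. Compute only the gradients of the included records.

**Jitter a few weights.** Independently for each included record, use weight $1$ with probability $1-\gamma$. Otherwise draw its weight from $\mathcal N(1,\tau^2/\gamma)$.

**Aggregate.** Submit the weighted sum, divided by $B$, to SA.

This is a $(q,\tau)$-sampler, and its update is unbiased. The update's covariance is exactly $1+\tau^2/(1-q)$ times that of a Poisson minibatch. No covariance matrix is estimated or decomposed.

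**Theorem 3 (DP guarantee).** *Suppose that Assumption 1 holds and that $\sigma^2:=(1-\gamma)\tau^2\lambda\ge1/4$. Define $J$ by (6), and put $\delta=3de^{-\gamma^3\lambda/3}$, assumed less than one. For $2\le\alpha\le c/(\sqrt\gamma+\sqrt J)$, the aggregates $O_g$ and $O_{g'}$ under the two hypotheses satisfy*

$$
D_\alpha^\delta(O_g\|O_{g'})\le\big(1+K\alpha(\sqrt\gamma+\sqrt J)\big)\,2\alpha q^2J.
$$

*Proof.* Restrict to the range of $H$ and apply $(\lambda H^+)^{1/2}$, which is invertible there. We may then assume that $H=\lambda I$ and that all gradients have norm at most one.

Let $\mathcal C$ be the set of non-target records whose weights are jittered, and let $H_{\mathcal C}=\sum_{j\in\mathcal C}g_jg_j^\top$. Its mean is $\gamma\lambda I$. Let $w_0$ be the target's weight, and consider the event

$$
(1-\gamma)\gamma\lambda I\preceq H_{\mathcal C}\preceq(1+\gamma)\gamma\lambda I,
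\qquad |w_0|\le L:=1+\gamma\tau\sqrt\lambda. \tag{12}
$$

This event is the same under both hypotheses. By the matrix Chernoff inequality and the Gaussian tail bound, it fails with probability at most

$$
2de^{-\gamma^3\lambda/3}+2\gamma qe^{-\gamma^3\lambda/2}\le\delta.
$$

It therefore suffices to bound the divergence conditional on (12). By joint convexity of $e^{(\alpha-1)D_\alpha}$, we may also fix $\mathcal C$.

The jittered records contribute a Gaussian vector with covariance $(\tau^2/\gamma)H_{\mathcal C}\succeq\sigma^2I$. We keep a component $Z\sim\mathcal N(0,\sigma^2I)$ and treat the independent remainder as post-processing.

The other non-target weights are independent Bernoulli variables with parameter $\beta=(1-\gamma)q/(1-\gamma q)$. Their contribution has covariance

$$
\Sigma=\frac{(1-\gamma)(1-q)}{(1-\gamma q)^2}\,\big(\lambda I-qH_{\mathcal C}\big).
$$

For $q,\gamma\le1/2$, we have $1-\gamma\le(1-\gamma q)^2\le1-(1+\gamma)\gamma q$. Hence (12) implies

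$$
(1-\gamma)(1-q)\lambda I\preceq\Sigma\preceq(1-q)\lambda I.
$$

It follows that $(1-\gamma)VI\preceq\Sigma+\sigma^2I\preceq VI$, as Lemmas 2 and 3 require.

Apply Lemma 3 with $X=w_0g$ and $X'=w_0g'$. Conditioning on $|w_0|\le L$ cannot increase $\mathbb E|w_0|$, so

$$
\mathbb E\|X-X'\|\le2q(1+\tau\sqrt\gamma).
$$

Finally, $\tau^2\lambda\le\min(V,2\sigma^2)$ gives $\tau^2\lambda J\le25$. Thus $L\sqrt J\le\sqrt J+5\gamma$, and the theorem follows. ∎

### 5.2 Optimality

For each sampler, take the supremum of $D_2^\delta(O_g\|O_{g'})$ over all numbers of users and all gradients in $\mathbb R^d$ that satisfy Assumption 1. Let $\epsilon^*$ be the infimum of this quantity over all $(q,\tau)$-samplers.

**Theorem 4 (The exact trade-off).** *Consider any sequence of parameters with*

$$
d\to\infty,\qquad \tau^2\lambda\to\infty,\qquad \delta=o(q^2/\lambda),\qquad \log(d/\delta)=o(\lambda/\log^3\lambda).
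$$

*Put*

$$
J^*=\frac1{(1-q+\tau^2)\lambda}+8\pi^2e^{-4\pi^2\tau^2\lambda}.
$$

*Then $\epsilon^*=(4+o(1))q^2J^*$. A jittered minibatch with $\gamma\to0$ attains this value, and it satisfies $D_\alpha^\delta\le(2+o(1))\alpha q^2J^*$ for every fixed $\alpha\ge2$.*

*Proof.* Choose $\gamma=(3\log(3d/\delta)/\lambda)^{1/3}$, so that $\gamma\log\lambda\to0$. For the lower bound, round $\lambda$ up to a multiple of $q$, which only strengthens Assumption 1. By passing to subsequences, it suffices to treat two cases.

If $\tau^2\lambda\le\log\lambda$, then $\tau$, $\gamma\tau^2\lambda$ and $\tau^4\lambda$ tend to zero. Both $\iota(\sigma)$ and $I_0$ then equal $(1+o(1))8\pi^2e^{-4\pi^2\tau^2\lambda}$.

If $\tau^2\lambda>\log\lambda$, these three exponential quantities are all $O(\lambda^{-19})$, which is negligible beside $1/V$.

In either case $J\sim J_0\sim J^*$, $\ J^*\to0$ and $\tau I_0=o(J^*)$. Theorem 3 now gives the upper bound.

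For the lower bound, Theorem 2 gives a statistic $F$ whose means differ by at least $(2-o(1))qJ^*$ and whose variances are at most $(1+o(1))J^*$. For any decomposition $P=(1-\delta)P_1+\delta P_2$, the law of total variance gives

$$
\operatorname{Var}_PF\ge(1-\delta)\operatorname{Var}_{P_1}F+\frac{1-\delta}\delta\big(\mathbb E_{P_1}F-\mathbb E_PF\big)^2.
$$

Passing to the components $P_1,Q_1$ in the definition of $D_2^\delta$ therefore moves each mean by $O(\sqrt{\delta J^*})=o(qJ^*)$. The variances remain at most $(1+o(1))J^*$. By Cauchy–Schwarz,

$$
D_2(P_1\|Q_1)\ge\log\left(1+\frac{(\mathbb E_{P_1}F-\mathbb E_{Q_1}F)^2}{\operatorname{Var}_{Q_1}F}\right)\ge(4-o(1))q^2J^*.\qquad∎
$$

**Remark 2: The threshold.** Fix a real number $t$ and choose

$$
\tau^2=\frac{\log\big(8\pi^2(1-q)\lambda\big)+t}{4\pi^2\lambda}. \tag{13}
$$

The optimal loss is then $1+e^{-t}+o(1)$ times $4q^2/V$, the leading-order loss under data-independent Gaussian noise of equal covariance. If instead $\tau^2=a\log\lambda/(4\pi^2\lambda)$ with fixed $0<a<1$, every sampler loses a factor of order at least $\lambda^{1-a}$.

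For fixed $a>1$, Theorem 3 gives the Gaussian value under the weaker condition $\log(d/\delta)=o(\lambda)$. Theorem 1 shows that a logarithmic condition on $\lambda$ cannot be avoided.

**Remark 3: Privacy without normality.** Take the data of Section 4.2 with $d=\lfloor\lambda^2\rfloor$, and use the jittered minibatch with (13). The statistic $d^{-1}\sum_k\cos(2\pi Y_k)$ has mean at least $\sqrt\eta\asymp\lambda^{-1/2}$ and standard deviation $O(1/\lambda)$. For a Gaussian vector with the same covariance, its mean has absolute value at most $e^{-2\pi^2V}$, and the same bound on its standard deviation holds. The total variation distance between the two laws therefore tends to one.

### 5.3 Comparison of sampling mechanisms

The table compares the three samplers. Covariances omit the target's contribution. The second row is Theorem 2 of [1], with $\lambda_0=B\sum_i\lambda_{i,\min}/C^2$. The third row uses the parameters of Remark 2 with $a>1$, and includes the failure probability $\delta$.

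| Sampler | Expected gradients per user | Covariance | Rényi loss per round |
|---|---|---|---|
| Poisson minibatch | $B$ | $(1-q)H$ | Infinite for $\delta<q$ |
| Gaussian sampling | $D$ | $H$ | At most $\dfrac{2\alpha q^2+\alpha q/(\alpha-1)}{\lambda_0-\alpha q}$ |
| Jittered minibatch | $B$ | $(1-q+o(1))H$ | At most $\dfrac{(2+o(1))\alpha q^2}{(1-q)\lambda}$ |

## 6 Discussion and Future Work

**Bounded randomness can do almost all the work.** The discussion in [1] raises the concern that bounded sampling noise may not replace unbounded privacy noise. At (13), the Gaussian perturbations account for only an $O(\log\lambda/\lambda)$ fraction of the variance. The bounded 0/1 weights supply the rest, and the guarantee uses it.

**The assumption on the data remains.** Like the noiseless guarantees in [1], ours depends on the other records. Taking a trace in Assumption 1 gives $\operatorname{rank}H\le qn/\lambda$. Our results do not remove the span obstruction for models whose gradients have larger rank. Composition also requires the assumption at every model that the server broadcasts.

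**Other samplers.** Our lower bounds cover fixed-size batches, whereas our algorithm uses Poisson sampling. We have not proved the same constants for fixed batch sizes, or for the variant that jitters every sampled weight. The constant $K$ in Theorem 3 would need to be made explicit for use in a numerical privacy accountant.

## 7 Related work

The closest work is [1], from which we take the weighted-sum model and the eigenvalue condition. It builds on mutual information bounds for SA [11]. Wu et al. [3] studied random gradient weights as a model of SGD, including Gaussian weights restricted to a minibatch. Their concern was generalization. The privacy of dense Gaussian combinations of records goes back to Blocki et al. [12] and was developed by Sheffet [13]. We know of no earlier work that optimizes privacy over the law of the weights under sparsity and variance constraints.

Hyland and Tople [14] estimate the intrinsic privacy of SGD empirically. Leemann et al. [15] use a normal approximation to study membership inference when the data are random. Thudi et al. [16] give per-instance bounds for DP-SGD. For summed gradients, their one-step bound uses the target's gradient norm and the added Gaussian noise.

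Noiseless privacy [17] uses the adversary's uncertainty about the data. Grining and Klonowski [18] obtain explicit bounds for scalar sums by normal approximation, and also combine data randomness with a little added noise. Their approximation error enters $\delta$. In our setting the data are fixed, and $\delta$ is exponentially small in $\gamma^3\lambda$. Binomial and discrete Gaussian mechanisms [19, 20] avoid the support obstruction by rounding to a public lattice and adding noise.

Several proof ideas have earlier sources. The periodized Gaussian underlies the lattice smoothing parameter of Micciancio and Regev [21]. Obtaining mean-zero variables from reversible moves is a stand-alone idea from Stein's method of exchangeable pairs [22]. Our reuse of one Gaussian vector for integer moves along many directions was suggested by the Gaussian fixed point walk of Liu, Sah and Sawhney [23]. The last step of Theorem 4 is the Hammersley–Chapman–Robbins inequality.

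## 8 Conclusions

Under an eigenvalue condition of the kind used for Gaussian sampling, FL with SA can provide DP without added noise at the computational cost of a minibatch. We determined the optimal trade-off between privacy and excess variance over all data-independent samplers run independently by the users. A relative overhead of about $\log\lambda/(4\pi^2\lambda)$ is necessary and sufficient for the whole sampling noise to protect a record as well as Gaussian noise does.
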